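# Critical width for estimating the damping coefficient of generalized constraint neural network models

Claude

*Autonomous unpublished manuscript*

## Abstract

A physical parameter that passes a structural identifiability test may still be impossible to measure when the neural sub-model is wider than necessary. This paper determines when this happens for the model $e^{-\alpha x}u(x)$, where $u$ is a sigmoid network with one input and one hidden layer. First, noise-free data from $n\ge1$ neurons are compatible with at most $n+1$ values of $\alpha$, at any fitted width, and this is sharp. Second, we study confidence intervals from $N$ equispaced observations with Gaussian noise. The slopes have a fixed bound, the $\ell^1$ norm of the output weights has a bound $W$ at most polynomial in $N$, and the true network satisfies both with a margin. If the prior range of $\alpha$ is short enough, length $N^{-1/2+o(1)}$ is attainable if and only if the admitted width is $o(\log N)$. If the width exceeds $C\log N$, $W$ is fixed, and the true network has nonzero limits at $\pm\infty$, the optimal length is asymptotic to an explicit constant divided by $\log\log N$. Wide radial basis function networks with a nonzero output bias do much better.

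*Keywords:* Identifiability; Hybrid neural network; Over-parameterization; Confidence interval; Analytic continuation

## 1. Introduction

A generalized constraint neural network (GCNN) couples a partially known physical relationship with a neural sub-model. Yang, Hu and Cournède [19] studied the case in which a damping factor $e^{-\alpha x}$ multiplies the network. They showed that a Gaussian radial basis function (RBF) network absorbs $\alpha$. They also verified that a single damped sigmoid neuron is not parameter redundant, and suggested changing the activation function as a remedy.

In practice the true number of neurons is unknown, and spare neurons are admitted. With unlimited resources, sigmoid networks approximate $e^{\delta x}u(x)$ as closely as one wishes, so the remedy must fail at some point. We ask where: *how many neurons, and how much output weight, can the model be given before the damping coefficient can no longer be measured?*

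We answer for one input and one hidden layer. The statements about noisy data assume that the slopes are at most $\Gamma$ and the total output weight is at most $W\le N^{O(1)}$, and that the true network meets both bounds with a margin.

- *Exact data.* At any finite width, the possible values of $\alpha$ form an arithmetic progression with at most $n+1$ terms, where $n\ge 1$ is the true width (Theorem 1).
- *Narrow networks.* The damping coefficient is recorded in the phase of a complex residue, which a small number of neurons cannot imitate. If the prior range of $\alpha$ is shorter than the largest true slope, nearly parametric accuracy is possible exactly when the width is $o(\log N)$ (Theorems 2 and 4).
- *Wide networks.* Let the width exceed $C\log N$, and let the true network have nonzero limits at $\pm\infty$. Then confidence intervals can shrink to zero if and only if $W=(\log N)^{o(1)}$. For fixed $W$ their optimal length is of order $1/\log\log N$, and we find the constant (Theorems 3 and 4). Note that $\log\log N<4$ up to $N=10^{23}$.

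For wide networks with nonzero limits, the preference between activation functions is reversed: RBF networks attain length $O(\sqrt{\log\log N/\log N})$ for fixed $W$ (Theorem 5).

Section 2 fixes the model, and Section 3 gives definitions and reviews earlier work. Section 4 treats deterministic errors and Section 5 treats Gaussian noise. Section 6 concludes.

## 2. The damped GCNN model

Let $\sigma(z)=1/(1+e^{-z})$, and let $\|\cdot\|$ be the supremum norm on $I=[-1,1]$. A *network* is a finite sum with real parameters,

$$u(x)=w_0+\sum_{j=1}^m w_j\,\sigma\big(\gamma_j(x-t_j)\big),\qquad \gamma_j>0. \tag{1}$$

Since $\sigma(-z)=1-\sigma(z)$, this includes the sigmoid sub-models of [19]. We call $m$ the *width*, the $\gamma_j$ the *slopes*, and $\sum_{j\ge1}|w_j|$ the *weight*. The network is *reduced* if $w_j\neq0$ for $j\geq1$ and the pairs $(\gamma_j,t_j)$ are distinct.

Fix $\Gamma>0$ and a compact interval $A$. Let $\mathcal N(m,W)$ consist of the networks with width at most $m$, weight at most $W$ and slopes at most $\Gamma$. The centres $t_j$ and the bias $w_0$ are unrestricted. The model is

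$$f(x)=e^{-\alpha x}u(x),\qquad \alpha\in A,\quad u\in\mathcal N(m,W). \tag{2}$$

The true pair $(\alpha_0,h)$ is fixed. Here $\alpha_0$ is interior to $A$, and $h$ is a reduced network of width $n\ge1$ and weight $W_h$, with smallest slope $\gamma_0$ and largest slope $\gamma_*$. Whenever (2) is used, we assume

$$\gamma_*<\Gamma,\qquad m\ge n,\qquad W\ge W_0>W_h, \tag{3}$$

with $W_0$ fixed. Put

$$h_\pm=h(\pm\infty),\qquad \Delta=A-\alpha_0,\qquad B=\max_{\delta\in\Delta}|\delta|,\qquad F_\delta(z)=e^{\delta z}h(z).$$

Positive constants $c,C$ may change from line to line. They depend only on quantities declared fixed, never on $\delta$, $u$, $m$, $W$, the tolerance or the sample size.

The function $\sigma$ has simple poles of residue $1$ at the odd multiples of $i\pi$. Hence *all residues of a network are real*. If $d(z)$ is the distance from $z$ to these poles, then $|\sigma(z)|\le C/\min(1,d(z))$. Also $|\sigma(x+iy)|\le1$ for $|y|\le\pi/2$, and for $|y|<\pi$,

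$$|\sigma(x+iy)|\le\frac1{\cos(y/2)},\qquad \operatorname{Im}\sigma(x+iy)=\frac{\sin y}{2(\cosh x+\cos y)}. \tag{4}$$

The integral of the last expression over $x\in\mathbb R$ is $y$.

## 3. Identification accuracy: basic concepts and existing methods

The pair $(\alpha_0+\delta,u)$ gives the true response exactly when $u=F_\delta$. This suggests the following definition.

**Definition 1** (*Ambiguity set*). For $0<\varepsilon\le 1$, let

$$D(\varepsilon)=\{\delta\in\Delta:\ \|F_\delta-u\|\le\varepsilon\ \text{ for some }u\in\mathcal N(m,W)\}.$$

Evaluation at $0$ shows that every such $u$ has $|w_0|\le W+C$.

Now suppose that we observe $Y_i=f(x_i)+\xi_i$ at $x_i=-1+2i/N$, $1\le i\le N$. The errors $\xi_i$ are independent centred Gaussians with a fixed known variance $\tau^2>0$.

**Definition 2** (*Optimal length*). A confidence interval is *valid* if it covers $\alpha$ with probability at least $0.95$ at every point of (2). We write $\ell_N$ for the infimum of the numbers $\ell$ such that some valid interval has length at most $\ell$ with probability at least $1/2$ under $(\alpha_0,h)$.

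**Remark 1.** The length is measured at the fixed true network. A lower bound on $\ell_N$ therefore says that $\alpha$ cannot be certified even when the truth is simple, as long as wider networks have not been excluded in advance.

Rank tests for parameter redundancy are developed in [19] and surveyed in [12]. Uniqueness of the weights of sigmoid networks goes back to Sussmann [14]. The use of complex poles for this purpose is due to Albertini, Sontag and Maillot [1] and Fefferman [7], and was extended by Vlačić and Bölcskei [18]. Grohs and Trödler [8] prove full rank and stable sampling on compact sets of regular parameters of a fixed architecture. Bi and Deng [3] use residues and cancellation of poles in condition number estimates for prescribed inner weights.

At the other extreme, Loman, Browning and Baker [9] exhibit broad classes of hybrid models in which an arbitrary unknown function absorbs the physical parameters. Training methods intended to counter this effect are proposed in [15,20].

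Exponential approximation of analytic functions by sigmoid networks is known [5,11], as is the uniform analyticity of networks with bounded weights [2]. The stability of analytic continuation is studied in [4,17]. In particular, Lemma 3 below adapts the exponential loss of accuracy along a strip described by Trefethen [17]. The passage from $D(\varepsilon)$ to $\ell_N$ follows the modulus-of-continuity method of Donoho and Liu [6] and Low [10].

These results leave our question open for three reasons: (i) the identifiability theorems do not quantify the effect of a growing number of spare neurons; (ii) an arbitrary unknown function has no width or weight; and (iii) the approximation theorems do not give the least resources needed to imitate a change of $\alpha$.

We use two classical tools. Let $\Phi(z)=z+\sqrt{z^2-1}$, with the branch for which $|\Phi|\ge1$. For $\rho>1$, the ellipse $\mathcal E_\rho=\{|\Phi|\le\rho\}$ lies in $\{|z|\le\rho\}$.

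- *Bernstein's bound* [16, Theorem 8.2]. If $G$ is holomorphic and $|G|\le K$ on $\mathcal E_q$, its Chebyshev truncation of degree $d$ satisfies $\|G-T_dG\|\le2Kq^{-d}/(q-1)$.
- *The two-constants theorem* [13]. Let $G$ be holomorphic with $|G|\le K$ in a disc or ellipse, and let $|G|\le\varepsilon\le K$ on an interior segment. Then $|G|\le\varepsilon^{\omega}K^{1-\omega}$, where $\omega$ is the harmonic measure of the segment. For $I\subset\mathcal E_\rho$, we have $1-\omega=\log|\Phi|/\log\rho$.

## 4. A functional framework for deterministic errors

We begin with exact data. The first two theorems need no bound on the slopes.

**Theorem 1** (*Exact ambiguity*). *For real $\delta$, the function $F_\delta$ equals a network on $I$ if and only if it is bounded on $\mathbb R$ and $\delta$ is an integer multiple of every slope of $h$. These $\delta$ form an arithmetic progression with at most $n+1$ terms. The bound is attained for every $n$.*

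**Proof.** If $F_\delta$ equals a network on $I$, it does so on $\mathbb C$. It is then bounded on $\mathbb R$ and has real residues. Fix a neuron $j$ of $h$. Among the neurons with centre $t_j$ and slope an odd multiple of $\gamma_j$, let $l$ be the steepest. No other neuron has a pole at $t_l+i\pi/\gamma_l$, so the residue of $F_\delta$ there is $(w_l/\gamma_l)e^{\delta t_l}e^{i\pi\delta/\gamma_l}$. Hence $\delta\in\gamma_l\mathbb Z\subset\gamma_j\mathbb Z$.

Conversely, let $\delta=k\gamma_j$ and $v=e^{\gamma_j(x-t_j)}$. The function $(v^k-(-1)^k)\,v/(1+v)$ is a Laurent polynomial in $v$. Applying this to each $j$ expresses $F_\delta$ as a combination of the neurons of $h$ plus a finite sum of real exponentials. If $F_\delta$ is bounded, that sum is constant.

Thus every admissible $F_\delta$ lies in the span of $1$ and the $n$ neurons of $h$. Distinct $F_\delta$ are linearly independent, so there are at most $n+1$ of them. The admissible $\delta$ form the intersection of the cyclic group $\bigcap_j\gamma_j\mathbb Z$ with an interval.

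Finally, take $h=\prod_{j=1}^n(1+e^{x-t_j})^{-1}$ with distinct $t_j$. Partial fractions in $e^x$ show that $h$ is a network of width $n$ and that $\delta=0,1,\dots,n$ are admissible. □

The phase of the residue can also be recovered from inexact data.

**Theorem 2** (*Stability*). *Fix $\eta\in(0,1)$. Let $|\delta|\le B$, and let $u$ be any network whose slopes sum to $S$ and whose weight is at most $W$, where $W\ge1$. If $\|F_\delta-u\|\le\varepsilon\le1$, then*

$$|\sin(\pi\delta/\gamma_*)|\le e^{C(1+S)}\,W^{\eta}\,\varepsilon^{1-\eta}. \tag{5}$$

**Proof.** Let $t_*$ be the centre of a steepest neuron of $h$. At $z_0=t_*+i\pi/\gamma_*$, the function $h$ has a real residue $r\ne0$. Fix $s_0>0$ so that $U=\{|z-z_0|\le2s_0\}$ contains no other pole of $h$. Fix $\rho\ge2$ so that $|\Phi|\le\rho^\eta$ on $U$.

Let $Z$ be the set of poles in $\{|z|\le3\rho\}$ of the individual neurons of $h$ and $u$. A neuron of slope $\gamma$ contributes at most $6\rho\gamma/\pi$ points, so $M:=|Z|\le C(1+S)$. Put $E=F_\delta-u$ and $Q(z)=\prod_{p\in Z}(z-p)$. Then $QE$ is holomorphic on $\{|z|\le2\rho\}$, where $|Q|\le(5\rho)^M$.

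Some circle $|z|=\rho'\in[\rho,2\rho]$ has distance at least $\rho/(2M+2)$ from every pole. On this circle a neuron with $\gamma\le\pi/(4\rho)$ is bounded by $1$, and any other neuron by $C(M+1)$. Since $|w_0|\le W+C$, the maximum principle gives

$$|QE|\le e^{C(M+1)}W\ \text{ on }\mathcal E_\rho,\qquad |QE|\le e^{C(M+1)}\varepsilon\ \text{ on }I.$$

By the two-constants theorem, $|QE|\le e^{C(M+1)}W^\eta\varepsilon^{1-\eta}$ on $U$.

For every real $t$, the mean of $\log|s-t|$ over $s\in[s_0,2s_0]$ is at least $\log(s_0/2e)$. Summing over $t=|p-z_0|$, $p\in Z$, we find an $s\in[s_0,2s_0]$ such that $|Q|\ge(s_0/2e)^M$ on $|z-z_0|=s$. On this circle $|E|\le e^{C(M+1)}W^\eta\varepsilon^{1-\eta}$. The residues of $u$ are real, so

$$\operatorname{Im}\frac1{2\pi i}\oint_{|z-z_0|=s}E\,dz=r\,e^{\delta t_*}\sin(\pi\delta/\gamma_*).$$

This proves (5). □

The bound (5) becomes useless when the width is a large multiple of $\log(1/\varepsilon)$. We now find what replaces it. Put

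$$L=\log\frac1\varepsilon,\qquad R=\frac2\Gamma\log L,\qquad a=\frac\pi\Gamma,\qquad \Sigma=\{|\operatorname{Im}z|\le a\}.$$

Define $q>1$ by $q-1/q=a$, so that $\mathcal E_q\subset\{|\operatorname{Im}z|\le a/2\}$, and let $C_\Gamma=3/\log q$. For $F$ holomorphic on $\{|\operatorname{Im}z|\le y\}$ and real on $\mathbb R$, put

$$\mu_F^y(x)=\frac{\operatorname{Im}F(x+iy)}{y}=\frac1{2y}\int_{-y}^yF'(x+it)\,dt. \tag{6}$$

Write $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$. By (4),

$$\|\mu_u^y\|_1\le W\qquad\text{for }u\in\mathcal N(m,W),\ 0<y<a. \tag{7}$$

Since $\gamma_*<\Gamma$, the function $h$ is holomorphic and bounded on $\Sigma$. There it satisfies $|h'(x+iy)|\le Ce^{-\gamma_0|x|}$ and tends uniformly to $h_\pm$ as $x\to\pm\infty$. Let $V=\|\mu_h^a\|_1$. Then $V\le W_h$, with equality when $w_1,\dots,w_n$ have the same sign. Define

$$\Psi(s)=|h_+|\,|e^s-1|+|h_-|\,|e^{-s}-1|,\qquad J(W)=\{s:\ V+\Psi(s)\le W\}. \tag{8}$$

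If $h_+h_-\neq0$, then $J(W)$ is a compact interval with $0$ in its interior. Its endpoints are $\pm\log W+O(1)$ as $W\to\infty$.

**Theorem 3** (*Ambiguity of wide networks*). *Assume (3) and $h_+h_-\ne0$, and fix $\eta\in(0,1)$. For all sufficiently small $\varepsilon$, all $m\ge C_\Gamma L$ and all $W\ge W_0$,*

$$\Delta\cap\frac{1-\eta}{R}J(W)\ \subset\ D(\varepsilon)\ \subset\ \frac{1+\eta}{R}J(W). \tag{9}$$

The idea is that agreement on $I$ forces a network to follow $F_\delta$ out to distance about $R$, but no further. The network must pay in weight for the variation of $F_\delta$ over that range. We need four lemmas. The first combines a form of Stieltjes inversion with Carathéodory's theorem.

**Lemma 1.** *Let $G$ be holomorphic on $\Sigma$ and real on $\mathbb R$, with $G'$ decaying exponentially, uniformly on $\Sigma$. Put $K=\|\mu_G^a\|_1$. For each $d$ there is $u\in\mathcal N(d+2,K)$, with bias $G(-\infty)$, such that $\|G-u\|\le CKq^{-d}$. Here $C$ depends only on $\Gamma$.*

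**Proof.** Shifting contours in (6) gives the Fourier transform $\widehat{\mu_G^a}(\nu)=\widehat{G'}(\nu)\sinh(a\nu)/(a\nu)$. The logistic density $\Gamma\sigma'(\Gamma x)$ has transform $a\nu/\sinh(a\nu)$. Hence, with $\sigma_t(x)=\sigma(\Gamma(x-t))$,

$$G(x)=G(-\infty)+\int_{\mathbb R}\sigma_t(x)\,\mu_G^a(t)\,dt.$$

Since $|\sigma_t|\le1$ on $\mathcal E_q$, Bernstein's bound gives $\|\sigma_t-T_d\sigma_t\|\le Cq^{-d}$.

The polynomial $T_d(G-G(-\infty))$ lies in the closed convex hull of $\{\pm KT_d\sigma_t:t\in\mathbb R\}$, in a space of dimension $d+1$. By Carathéodory's theorem it is within $Kq^{-d}$ of a convex combination of $d+2$ of these points. Take the same combination of the functions $\pm K\sigma_t$ and add $G(-\infty)$. □

**Lemma 2.** *Fix $C_0$. Let $F$ be holomorphic on $\Sigma$ and real on $\mathbb R$, with $M_F(x):=\max_{|y|\le a}|F'(x+iy)|\le C_0e^{B|x|}$. For small $\varepsilon$, uniformly in $F$, there is a network $u$ with slopes $\Gamma$, width at most $C_\Gamma L$ and $\|F-u\|\le\varepsilon$, whose weight is at most*

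$$\int_{-R}^R|\mu_F^a|\,dx+C\int_{\mathbb R}M_F\,\beta\,dx,\qquad 
\beta(x)=\begin{cases}e^{-\Gamma(R-|x|)/2},&|x|\le R,\\ e^{-(B+1)(|x|-R)},&|x|>R.\end{cases} \tag{10}$$

*In particular, the weight is $O(e^{BR})=O(L^{2B/\Gamma})$.*

**Proof.** We cut off $F'$ analytically near $\pm R$. Fix an integer $k\ge2(B+1)/\Gamma$, let $\lambda=2+2\cosh(\Gamma/2)$, and put

$$\zeta=\cosh\frac{\Gamma z}2,\qquad \psi=\frac{\zeta}{\zeta+L}\exp\Big(-\frac{\lambda L}{\zeta+1}\Big),\qquad \chi=(1-\psi)^k.$$

On $I$ we have $0\le\psi\le\varepsilon^2$. On $\Sigma$ we have $\operatorname{Re}\zeta\ge0$. Using $|1-e^{-v}|\le|v|$ for $\operatorname{Re}v\ge0$, we obtain

$$|\psi|\le\min(1,|\zeta|/L),\qquad |1-\psi|\le(1+\lambda)L/|\zeta|.$$

Now $\sinh(\Gamma|x|/2)\le|\zeta|\le\cosh(\Gamma x/2)$ for $z=x+iy$, and $L=e^{\Gamma R/2}$. Therefore $|1-\chi|\le C\beta(x)$ for $|x|\le R$, and $|\chi|\le C\beta(x)$ for $|x|>R$.

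Let $G(z)=F(0)+\int_0^zF'\chi$. Then $\|F-G\|\le C\varepsilon^2$, and $G'$ decays exponentially on $\Sigma$. By (6),

$$\big|\mu_G^a-\mathbf 1_{[-R,R]}\,\mu_F^a\big|\le CM_F\beta.$$

So $\|\mu_G^a\|_1$ is bounded by (10), which is $O(e^{BR})$. Apply Lemma 1 with $d=\lceil2L/\log q\rceil$. The total error is $O(\varepsilon^2L^{2B/\Gamma})$, which is at most $\varepsilon$ for small $\varepsilon$. □

**Lemma 3.** *Fix $\theta\in(0,1)$, and let $\varepsilon$ be small. Suppose that $|\delta|\le B$, that $u$ has slopes at most $\Gamma$ and weight at most $e^{BR}$, and that $\|F_\delta-u\|\le\varepsilon$. Then $|F_\delta-u|\le1/L$ on the rectangle $|x|\le\theta R$, $|y|\le\theta a$.*

**Proof.** Put $b=a\sqrt\theta$. By (4), the function $(F_\delta-u)e^{-z^2}$ is bounded by $Ce^{BR}$ on the strip $|y|<b$. It is bounded by $\varepsilon$ on $I$.

The map $v=\tanh(\pi z/4b)$ takes the strip onto the unit disc and $I$ onto a segment $[-r,r]$. The harmonic measure of this segment satisfies $\omega(v)\ge c(1-|v|^2)$. Indeed, it has a positive minimum on $|v|\le r$, and by the maximum principle it dominates $c\log(1/|v|)$ on $r<|v|<1$. On the rectangle,

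$$1-|v|^2=\frac{2\cos(\pi y/2b)}{\cosh(\pi x/2b)+\cos(\pi y/2b)}\ge c\,e^{-\pi\theta R/2b}=c\,L^{-\sqrt\theta}.$$

The two-constants theorem gives $|F_\delta-u|\le C\exp(BR+R^2-cL^{1-\sqrt\theta})$ there. Since $R=O(\log L)$, this is at most $1/L$ for small $\varepsilon$. □

**Lemma 4.** *Fix $\theta\in(0,1]$ and put $y=\theta a$. As $R\to\infty$, uniformly for bounded $s$,*

$$\int_{-\theta R}^{\theta R}|\mu^y_{F_{s/R}}|\,dx\ \longrightarrow\ \|\mu_h^y\|_1+\Psi(\theta s).$$

**Proof.** With $\delta=s/R$,

$$\mu^y_{F_\delta}(x)=e^{\delta x}\cos(\delta y)\,\mu_h^y(x)+e^{\delta x}\,\frac{\sin(\delta y)}y\operatorname{Re}h(x+iy).$$

On $|x|\le\sqrt R$, the first term has $L^1$ norm $\|\mu_h^y\|_1+o(1)$ and the second has norm $O(R^{-1/2})$. On $\sqrt R<|x|\le\theta R$, the first has norm $o(1)$. The second equals $\delta e^{\delta x}(h_\pm+o(1))$ there, so it has norm $\Psi(\theta s)+o(1)$. □

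**Proof of Theorem 3.** Write $s=\delta R$. For $|\delta|\le B$,

$$M_{F_\delta}(x)\le Ce^{|\delta x|}\big(|\delta|+e^{-\gamma_0|x|}\big). \tag{11}$$

(i) *Large $W$.* By (11), the bound (10) for $F_\delta$ is at most $Ce^{|s|}$. Hence every $\delta\in\Delta$ with $|s|\le\log W-C$ lies in $D(\varepsilon)$.

Conversely, fix $\theta<1$ with $\theta(1+\eta)>1$. We claim that

$$\delta\in D(\varepsilon)\quad\Longrightarrow\quad\theta|s|\le\log W+C. \tag{12}$$

This is trivial if $W\ge e^{BR}$. Otherwise take $u$ as in Definition 1, and apply Lemma 3 at the point $x=\pm\theta R$ having the sign of $\delta$. It gives

$$e^{\theta|s|}|h(x)|\le|u(x)|+1\le|u(0)|+W+1\le CW.$$

Since $|h(x)|\ge\frac12\min|h_\pm|$ for small $\varepsilon$, (12) follows. The endpoints of $J(W)$ are $\pm\log W+O(1)$, so (9) holds for all $W$ above some constant $W_1$.

(ii) *$W_0\le W\le W_1$.* By (12), only bounded $s$ need be considered. The function $\Psi$ is continuous and strictly increasing in $|s|$ on each half-line. By compactness there is $c_1>0$, independent of $W\in[W_0,W_1]$, such that

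$$V+\Psi\le W-c_1\ \text{ on }(1-\eta)J(W),\qquad V+\Psi\ge W+c_1\ \text{ off }(1+\eta)J(W). \tag{13}$$

For bounded $s$, (11) gives

$$M_{F_\delta}\beta\le C\big(R^{-1}+e^{-\gamma_0|x|}\big)e^{-c||x|-R|},$$

whose integral tends to zero. By Lemma 2, and Lemma 4 with $\theta=1$, weight $V+\Psi(s)+o(1)$ suffices to approximate $F_\delta$ within $\varepsilon$. With (13), this proves the first inclusion.

Now let $\delta\in D(\varepsilon)$, with corresponding network $u$. For any fixed $\theta<1$, (7) and Lemmas 3 and 4 give

$$W\ge\int_{-\theta R}^{\theta R}|\mu_u^{\theta a}|\ge\int_{-\theta R}^{\theta R}|\mu_{F_\delta}^{\theta a}|-O(R/L)=\|\mu_h^{\theta a}\|_1+\Psi(\theta s)+o(1).$$

As $\theta\to1$, we have $\|\mu_h^{\theta a}\|_1\to V$ by dominated convergence, and $\Psi(\theta s)\to\Psi(s)$ uniformly for bounded $s$. Taking $\theta$ close to $1$, and then $\varepsilon$ small, gives $V+\Psi(s)<W+c_1$. With (13), this proves the second inclusion. □

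Even a small multiple of $L$ in spare neurons costs a power of $\varepsilon$.

**Proposition 1.** *Assume (3), and fix $\kappa\in(0,1/2]$. If $\varepsilon$ is small and $m\ge n+\kappa C_\Gamma L$, then $D(\varepsilon)\supset[-\varepsilon^{1-\kappa},\varepsilon^{1-\kappa}]$.*

**Proof.** For $0<|\delta|\le B$, let $H=(F_\delta-h)/\delta$. Its derivative $e^{\delta z}h+\delta^{-1}(e^{\delta z}-1)h'$ is bounded by $Ce^{B|x|}$ on $\Sigma$. Lemma 2 with tolerance $\varepsilon^\kappa$ gives an approximant $u$ of $H$ with width at most $\kappa C_\Gamma L$ and weight $O(L^{2B/\Gamma})$. If $|\delta|\le\varepsilon^{1-\kappa}$, then $h+\delta u$ is within $\varepsilon$ of $F_\delta$ and has weight $W_h+o(1)\le W$. □

## 5. Confidence intervals under isotropic Gaussian noise

In this section $m=m_N$ and $W=W_N$ may depend on $N$, with $W_N\le N^k$ for a fixed $k$.

**Lemma 5.** *There is $c_0>0$ such that, for large $N$,*

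$$\operatorname{diam}D(c_0N^{-1/2})\le\ell_N\le\operatorname{diam}D(N^{-1/2}\log^4N).$$

*The same holds when $\sigma(z)$ in (1) is replaced by $e^{-z^2}$.*

**Proof.** Write $|\cdot|_2$ for the Euclidean norm of the vector of values at the design points.

(i) *Lower bound.* The data distributions for two responses $f,\tilde f$ have total variation distance at most $|f-\tilde f|_2/(2\tau)$. If $c_0$ is small, each $\delta\in D(c_0N^{-1/2})$ therefore gives a point of (2) within distance $0.1$ of the truth. Under $(\alpha_0,h)$, a valid interval contains $\alpha_0+\delta$ with probability at least $0.85$. It contains any two given points of this kind with probability at least $0.7>1/2$. This proves the lower bound.

(ii) *Upper bound.* Let $d=\lceil\log^2N\rceil$ and $t=\tau\sqrt{20(d+1)}$. Let $\Pi$ project $\mathbb R^N$ orthogonally onto the values of polynomials of degree at most $d$. Accept a pair $(\alpha,u)$ of (2) if $|\Pi(Y-e^{-\alpha x}u)|_2<t$, and take the convex hull of the accepted $\alpha$. Since $\mathbf E|\Pi\xi|_2^2=\tau^2(d+1)$, the event $|\Pi\xi|_2<t$ has probability at least $0.95$. Thus the interval is valid.

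On this event, under $(\alpha_0,h)$, every accepted pair satisfies $|\Pi E|_2\le2t$, where $E=e^{-\alpha x}u-e^{-\alpha_0x}h$. For either activation, the neurons are uniformly bounded on $\mathcal E_q$, and $|w_0|\le C(1+W+\|E\|)$. Hence $p=T_dE$ satisfies

$$r:=\|E-p\|\le Cq^{-d}(1+W+\|E\|).$$

Markov's inequality $\|p'\|\le d^2\|p\|$ shows that $|p|\ge\|p\|/2$ on a subinterval of $I$ of length $1/(2d^2)$. So $\|p\|\le CdN^{-1/2}|p|_2$. Also $|p|_2=|\Pi p|_2\le2t+r\sqrt N$. Together these give $\|E\|\le Cd(tN^{-1/2}+r)$.

Since $q^{-d}$ decays faster than any power of $N$, we conclude that $\|E\|\le CN^{-1/2}\log^3N$. Hence $\alpha-\alpha_0\in D(N^{-1/2}\log^4N)$ for large $N$. □

**Theorem 4** (*Critical width*). *Assume (3) and $W_N\le N^k$.*

*(a) Suppose $B<\gamma_*$. Then $\ell_N=N^{-1/2+o(1)}$ if and only if $m_N=o(\log N)$. Moreover, there is $c>0$ such that $\ell_N\le N^{-1/4}$ for large $N$ whenever $m_N\le c\log N$.*

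*(b) Suppose $h_+h_-\ne0$ and $m_N\ge C_\Gamma\log N$. Then $\ell_N\to0$ if and only if $\log W_N=o(\log\log N)$. In that case*

$$\ell_N=(1+o(1))\,\frac{\Gamma\,|J(W_N)|}{2\log\log N}, \tag{14}$$

*where $|J(W)|$ is the length of the interval in (8).*

**Proof.** For both tolerances in Lemma 5, $L\sim\frac12\log N$ and $R\sim(2/\Gamma)\log\log N$.

(a) Since $B<\gamma_*$, we have $|\delta|\le C|\sin(\pi\delta/\gamma_*)|$ on $\Delta$. Theorem 2 with $S\le\Gamma m_N$ gives, for each fixed $\eta\in(0,1)$,

$$\ell_N\le e^{C_\eta(1+m_N)}N^{k\eta}\big(N^{-1/2}\log^4N\big)^{1-\eta}.$$

Taking $\eta$ small yields both upper bounds. The choice $u=h$ shows that $D(\varepsilon)\supset[-c\varepsilon,c\varepsilon]$, so $\ell_N\ge cN^{-1/2}$.

If $m_N/\log N$ is bounded away from zero along a subsequence, Proposition 1 gives $\ell_N\ge cN^{-(1-\kappa)/2}$ along it, for some $\kappa>0$. This proves the converse.

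(b) If $\log W_N=o(\log\log N)$, then $J(W_N)/R$ shrinks to $0$ and eventually lies in $\Delta$. Theorem 3 and Lemma 5 give (14). Otherwise $J(W_N)/R$ contains a fixed neighbourhood of $0$ along a subsequence, and the same two results bound $\ell_N$ away from zero along it. □

We finally return to the RBF sub-model.

**Theorem 5** (*Wide RBF networks*). *Replace $\sigma(z)$ by $e^{-z^2}$ in both the model and the true network, keeping (3) and $W_N\le N^k$. If the true network has nonzero bias, then for arbitrary widths $m_N\geq n$ and large $N$,*

$$\ell_N\le C\log(2+W_N)\sqrt{\frac{\log\log N}{\log N}}.$$

**Proof.** Let $\delta\in D(\varepsilon)$, with corresponding network $u$, and put $\Lambda=\Gamma^2+1$. The entire function $E=F_\delta-u$ satisfies $|E(z)|\le C(2+W)e^{\Lambda|z|^2}$.

Take $\rho^2=L/(\Lambda\log L)$, and $x=\pm\rho/4$ with the sign of $\delta$. For small $\varepsilon$ we have $|\Phi(x)|\le\rho/2$ and $\log\rho\le\frac12\log L$. The two-constants theorem on $\mathcal E_\rho$ gives

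$$|E(x)|\le C(2+W)\exp\Big(\Lambda\rho^2-\frac{L\log2}{\log\rho}\Big)\le C(2+W).$$

Also $|u(x)|\le C(2+W)$, while $|h(x)|\ge c$ because $h$ tends to its bias at $\pm\infty$. Thus $e^{|\delta|\rho/4}\le C(2+W)$, and Lemma 5 completes the proof. □

**Example 1.** Let $h(x)=\tanh(x/2)=2\sigma(x)-1$, and fix $\Gamma>1$, $B<1$ and $W>2$. By Theorem 1, exact data determine $\alpha$ uniquely at every width. With $o(\log N)$ neurons, $\ell_N=N^{-1/2+o(1)}$. Here $V=2$ and $\Psi(s)=2\sinh|s|$, so with at least $C_\Gamma\log N$ neurons,

$$\ell_N\sim\frac{\Gamma\,\operatorname{arsinh}(W/2-1)}{\log\log N}.$$

**Example 2.** The condition $h_+h_-\neq0$ cannot be dropped. Suppose $h_-=0$. For $-\gamma_0<\delta<0$, the derivative of $F_\delta$ decays exponentially at both ends of $\Sigma$. The identity in the proof of Lemma 4 gives

$$\|\mu^a_{F_\delta}\|_1\le\int e^{\delta x}|\mu_h^a(x)|\,dx+|\delta|\int e^{\delta x}|h(x+ia)|\,dx.$$

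The right side tends to $V+|h_+|$ as $\delta\uparrow0$. Hence, if $W>V+|h_+|$ is fixed and $m\ge C_\Gamma L$, Lemma 1 puts a fixed interval $[-\delta_0,0]$ inside $D(\varepsilon)$ for all small $\varepsilon$. It follows that $\liminf\ell_N>0$ when $m_N\ge C_\Gamma\log N$.

This applies to the single neuron $w\sigma(\gamma x+b)$, $0<\gamma<\Gamma$, which was shown to be nonredundant in [19], as soon as $W>2|w|$. The competing networks have zero bias, so they belong to the model exactly as written in [19].

## 6. Conclusion

Replacing Gaussian neurons by sigmoids makes the damping coefficient identifiable up to finitely many values. Under the assumptions of Theorem 4, this gives nearly parametric accuracy only while the width is $o(\log N)$. Beyond $C_\Gamma\log N$ neurons, the accuracy is governed by the bounds on slopes and weight, and is at best of order $1/\log\log N$. In that range a correctly specified RBF sub-model with nonzero bias does better. We have not shown that the rate in Theorem 5 is optimal.

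Two directions remain open.

- Polynomial accuracy is lost at a width between $c\log N$ and $C_\Gamma\log N$. We have not determined the critical constant, or the exact rate at widths $\kappa\log N$ below it.
- The results concern one input, one hidden layer and exponential damping. The critical size for several inputs, deeper sub-models and other physical relationships remains to be found.
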